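\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\Kinf{\mathcal{K}_\infty}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathcal{E}}
\def\HH{\mathcal{H}}
\def\RR{\mathcal{R}}
\def\Ex{\mathrm{E}}
\def\Tb{T^\blacktriangle}
\def\mer{\hfill$\circ$}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{aplemma}{Lemma}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\begin{document}
\begin{frontmatter}

\title{The value of knowing the sampling periods\\ in the stabilization of non-uniformly sampled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under controller-driven sampling, the control action may depend on the length of the sampling interval that is about to start. We ask what this knowledge is worth, and what is gained by knowing $p$ periods ahead. We first consider continuous nonlinear discrete-time models, locally bounded feedback from exact state measurements, and periods with no positive lower bound. For robust semiglobal stabilization and for semiglobal input-to-state stabilization, we prove that every finite preview can be replaced by knowledge of the current period. The current period cannot be dispensed with, however fast the sampling. We then consider stabilizable single-input linear plants whose eigenvalues in the closed right half-plane are real. If $\lambda_i$ are the positive eigenvalues, then the largest bound on the periods that any controller can tolerate equals, within absolute constant factors, the solution $\theta$ of $\sum_i(1-e^{-\lambda_i\theta})=p+1$, and is infinite if there is no solution. This holds for every $p$ when the periods have an arbitrarily small positive lower bound, and for $p\le1$ when they have none. The constants depend on neither the plant, its order, nor $p$.
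\end{abstract}

\begin{keyword}
Sampled-data \sep non-uniform sampling \sep controller-driven sampling \sep preview \sep input-to-state stability (ISS) \sep fundamental limitations.
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A large part of the literature on non-uniform sampling fixes a controller and estimates how long the sampling intervals may become before stability is lost \cite{hetel}. The controller usually has no information on the sampling schedule. Without such information, asymptotically controllable nonlinear plants can be stabilized in a semiglobal practical sense \cite{clss}, and a class of feedforward plants can be stabilized globally and asymptotically \cite{kk}.

In controller-driven sampling, the length $T_k$ of each interval is available when the interval starts, so that the input may depend on it. Period-dependent gains for linear plants were designed in \cite{ho,sevim}. For nonlinear discrete-time models, Vallarella and Haimovich \cite{vh18} introduced robust semiglobal stability and semiglobal input-to-state stability under varying sampling rate (RSS-VSR and S-ISS-VSR), and characterized both by Lyapunov conditions. Practical and exponential versions of these properties can be transferred from approximate to exact models \cite{vh19,vch}. In the neighbouring field of switched linear systems, controllers with finite look-ahead are studied in \cite{essick,jungers}, and the role of memory is examined in \cite{lima}.

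The framework of \cite{vh18} thus grants the controller exactly one period. Its results decide whether a given law is stabilizing, but not whether that period is needed or whether further periods would help. We address these questions for controllers with \emph{preview} $p$, which know $T_k,\dots,T_{k+p-1}$ at the $k$-th sampling instant. The setting of \cite{vh18} is $p=1$.

Our first answer concerns nonlinear models that are continuous and reduce to the identity at $T=0$. The laws are locally bounded, the state is measured exactly and, as in \cite{vh18}, the periods may be arbitrarily short. Theorem~\ref{thm:collapse} shows that if RSS-VSR or S-ISS-VSR can be achieved with some finite preview, then it can be achieved with $p=1$. Proposition~\ref{prop:strict} gives a plant for which RSS-VSR can be achieved with $p=1$ but not with $p=0$. For RSS-VSR under these assumptions, one period is therefore exactly the right amount of information.

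Our second answer is quantitative. Consider a stabilizable single-input linear plant whose eigenvalues in the closed right half-plane are real, and let $\lambda_1,\dots,\lambda_\nu$ be the positive ones. Define $\theta_p$ by
\begin{equation}\label{eq:theta}
 \sum_{i=1}^{\nu}\bigl(1-e^{-\lambda_i\theta_p}\bigr)=p+1,\qquad \theta_p:=\infty\ \text{ if }\nu\le p+1 .
\end{equation}
Theorem~\ref{thm:main} shows that periods up to any bound less than $\theta_p/23$ can be tolerated, with exponential ISS with respect to measurement and actuation errors. For $p\ge2$ this requires some positive lower bound on the periods. Conversely, if $h\ge C\theta_p$, with $C$ an absolute constant, then the two periods $h$ and $2h$ defeat every controller with preview $p$, even if it is nonlinear, time-varying and has memory. Our $C$ is large and has not been optimized, but the number $p+1$ in \eqref{eq:theta} is exact. For instance, a single-input linear plant tolerates every bound on the periods under controller-driven sampling if and only if it is stabilizable, its eigenvalues in the closed right half-plane are real, and at most two of them are positive. The conditions in \cite{ho,sevim} are only sufficient, and we know of no published two-sided estimate for controllers with preview.

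The first result rests on the Lyapunov conditions of \cite{vh18}. The second is reduced by duality to two extremal problems for exponential sums with prescribed zeros. These are counterparts of the two halves of Newman's inequality for M\"untz polynomials \cite{newman,be}, from which we borrow the use of Blaschke products. The main difficulty is to keep the count of zeros exact while obtaining constants independent of $\nu$ and $p$.

Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:main} contains the main results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes. The extremal problems are treated in the appendices.

\textbf{Notation:} The classes $\Kinf$ and $\KL$ have their usual meaning, $|\cdot|$ is the Euclidean norm, $\N_0=\N\cup\{0\}$, and $[a]_+=\max\{a,0\}$. We write $\Phi(\tau,\bar T)$ for the set of sequences $\{T_i\}_{i\ge0}$ with values in $(\tau,\bar T)$, and $\Phi(\bar T)=\Phi(0,\bar T)$. The sampling instants are $t_k=\sum_{i<k}T_i$. Empty sums and suprema are zero. The shift of a function $H$ on $\R$ is $H^t=H(t+\cdot)$. The letters $K$ and $c$ denote positive constants whose values may change.

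\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem statement}

We consider discrete-time models
\begin{equation}\label{eq:model}
 x_{k+1}=F(x_k,u_k,d_k,T_k)
\end{equation}
of a plant under zero-order hold. The input $d_k$ is unknown to the controller and may represent a disturbance or an actuation error.

\begin{assumption}\label{as:F}
$F$ is defined and continuous on a relatively open subset of $\R^n\times\R^m\times\R^{n_d}\times[0,\infty)$ that contains all points with $T=0$, and $F(x,u,d,0)=x$.
\end{assumption}

The exact, Euler and explicit Runge--Kutta models of a locally Lipschitz plant satisfy this assumption. A \emph{law with preview} $p\in\N_0$ has the form
\begin{equation}\label{eq:law}
 u_k=U(x_k,T_k,\dots,T_{k+p-1}),
\end{equation}
which for $p=0$ means $u_k=U(x_k)$. It is \emph{locally bounded} if $U$ is bounded on bounded sets, in particular as the periods tend to zero. A \emph{controller with preview} $p$ is any rule that makes $u_k$ a function of $k$, $x_0$ and $T_0,\dots,T_{k+p-1}$. In the absence of disturbances, this covers every deterministic feedback with that preview, with or without memory.

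Our quantitative results concern the exact model of
\begin{equation}\label{eq:lin}
 \dot x=Ax+bu,\qquad x\in\R^n,\quad u\in\R .
\end{equation}

\begin{assumption}\label{as:lin}
The pair $(A,b)$ is stabilizable, and every eigenvalue of $A$ with nonnegative real part is real.
\end{assumption}

We list the positive eigenvalues, with algebraic multiplicity, as $\lambda_1,\dots,\lambda_\nu$, and define $\theta_p$ by \eqref{eq:theta}.

\subsection{Stability under varying sampling rate}

The following properties are those of \cite{vh18}, applied to \eqref{eq:model}--\eqref{eq:law}.

\begin{definition}
The closed loop is \emph{RSS-VSR}, for a given $D\ge0$, if there are $\beta\in\KL$ and a nonincreasing $\Tb:[0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{eq:KL}
 |x_k|\le\beta(|x_0|,t_k)\qquad\text{for all }k\in\N_0
\end{equation}
whenever $|x_0|\le M$, $\{T_i\}\in\Phi(\Tb(M))$ and $\sup_i|d_i|\le D$. It is \emph{RS-VSR} if $\Tb$ can be taken constant. It is \emph{S-ISS-VSR} if there are $\beta\in\KL$, $\gamma\in\Kinf$ and a positive function $T^\star$, nonincreasing in each argument, such that
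\[
 |x_k|\le\beta(|x_0|,t_k)+\gamma\Bigl(\sup_{i<k}|d_i|\Bigr)\qquad\text{for all }k\in\N_0
\]
whenever $|x_0|\le M$, $\sup_i|d_i|\le E$ and $\{T_i\}\in\Phi(T^\star(M,E))$.
\end{definition}

We will use the following special case of \cite[Lemma~3.1 and Theorem~3.2]{vh18}. The expression for $\Tb$ is given in the proof of that lemma.

\begin{lemma}\label{lem:vh}
Consider $x_{k+1}=\bar F(x_k,d_k,T_k)$. Let $a_1,a_2,a_3\in\Kinf$, let $a_1(|x|)\le V(x)\le a_2(|x|)$ on $\R^n$, and let $T^*$ be positive and nonincreasing. Consider the inequality
\begin{equation}\label{eq:dec}
 V(\bar F(x,d,T))-V(x)\le-Ta_3(|x|),\qquad x\in\R^n,\quad 0<T<T^*(|x|).
\end{equation}
\begin{enumerate}
\item If \eqref{eq:dec} holds for $|d|\le D$, then the system is RSS-VSR with $\Tb=T^*\circ a_1^{-1}\circ a_2$.
\item Let \eqref{eq:dec} hold for $|d|\le\sigma(|x|)$, with $\sigma\in\Kinf$. Suppose that, for $T$ in some interval $(0,\hat T)$, $\bar F(0,0,T)=0$ and $\bar F(x,d,T)\to0$ uniformly in $T$ as $(x,d)\to0$. Suppose also that $|\bar F(x,d,T)|\le M+1$ for $|x|\le M$, $|d|\le E$ and $T<\check T(M,E)$, with $\check T$ positive and nonincreasing in each argument. Then the system is S-ISS-VSR.
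\end{enumerate}
\end{lemma}

\subsection{Exponential sums}

For a list $\Lambda=(\lambda_1,\dots,\lambda_\nu)$ of real numbers, repetitions allowed, let $\E(\Lambda)$ be the space of real solutions of $\prod_i(d/dt+\lambda_i)\phi=0$, and put
\[
 N_\Lambda(T)=\sum_{i=1}^\nu\bigl(1-e^{-\lambda_iT}\bigr).
\]
The space $\E(\Lambda)$ has dimension $\nu$ and is shift invariant. By Rolle's theorem, a nonzero element has at most $\nu-1$ real zeros, counted with multiplicity. Hence its values at any $\nu$ distinct points may be prescribed arbitrarily.

\section{Main Results}
\label{sec:main}

We begin with nonlinear models. The idea is that a burst of very short periods fills the preview window while leaving the state almost unchanged.

\begin{theorem}\label{thm:collapse}
Let Assumption~\ref{as:F} hold and let $p\in\N$. The following statements are equivalent:
\begin{enumerate}
\item Some locally bounded law with preview $p$ renders \eqref{eq:model} RSS-VSR.
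\item Some locally bounded law with preview $1$ renders \eqref{eq:model} RSS-VSR.
\end{enumerate}
The same equivalence holds for S-ISS-VSR with respect to $d$. If $F$ is defined everywhere, it also holds for RS-VSR, with the same constant $\Tb$ in both statements.
\end{theorem}

\begin{proof}
Only ($1\Rightarrow2$) with $p\ge2$ needs proof. Let $U$, $\beta$ and $\Tb$ be given by statement 1. Let $B(M)$ be the supremum of $|U|$ over $|x|\le M+1$ and periods below $\Tb(0)$. By compactness, there is a nonincreasing $T^c>0$ such that $F$ is defined for $|x|\le M$, $|u|\le B(M)$, $|d|\le D$ and $T<T^c(M)$. Take $T^c=\infty$ if $F$ is defined everywhere.

For $r,s\ge0$, let $\Omega(r,s)$ consist of the points $x$ with the following property. For every $\epsilon>0$, there are a closed-loop solution with $|x_0|\le r$, $\{T_i\}\in\Phi(\Tb(r))$ and $|d_i|\le D$, and an index $k$, such that
\begin{equation}\label{eq:omega}
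 |x_k-x|<\epsilon,\qquad |t_k-s|<\epsilon,\qquad T_k,\dots,T_{k+p-2}<\epsilon .
\end{equation}
Taking $k=0$ shows that $x\in\Omega(|x|,0)$.

\begin{claim}\label{cl:pad}
If $x\in\Omega(r,s)$ and $0<T<\min\{\Tb(r),T^c(|x|)\}$, then there is $u$ with $|u|\le B(|x|)$ such that $F(x,u,d,T)\in\Omega(r,s+T)$ for all $|d|\le D$.
\end{claim}
\noindent\emph{Proof of Claim~\ref{cl:pad}:}
Take solutions satisfying \eqref{eq:omega} along a sequence $\epsilon\to0$. The state $x_k$ depends on no period later than $T_{k+p-2}$ and on no disturbance later than $d_{k-1}$. We may therefore reset $T_{k+p-1}=T$, make all later periods smaller than $\epsilon$, and set $d_k=\dots=d_{k+p-2}=0$. Assumption~\ref{as:F} and local boundedness, applied $p-1$ times, give $x_{k+p-1}\to x$. Along a subsequence, $u_{k+p-1}\to u$ with $|u|\le B(|x|)$. None of this depends on $d_{k+p-1}$. With $d_{k+p-1}=d$ we obtain $x_{k+p}\to F(x,u,d,T)$ and $t_{k+p}\to s+T$, while $T_{k+p},\dots,T_{k+2p-2}\to0$. \mer

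\smallskip
By \cite[Proposition~7]{sontag}, there are $\alpha_1,\alpha_2\in\Kinf$ with $\alpha_1(\beta(r,s))\le\alpha_2(r)e^{-s}$. Passing to the limit in \eqref{eq:KL} gives
\begin{equation}\label{eq:ombound}
 \alpha_1(|x|)\le\alpha_2(r)e^{-s}\qquad\text{for }x\in\Omega(r,s).
\end{equation}
In particular, $\alpha_1\le\alpha_2$. Define
\[
 V(x)=\inf\bigl\{\alpha_2(r)(1+e^{-s}):x\in\Omega(r,s)\bigr\},\qquad
 T^*(M)=\min\bigl\{\Tb\bigl(\alpha_2^{-1}(3\alpha_2(M))\bigr),\,T^c(M)\bigr\}.
\]
Then $\alpha_1(|x|)\le V(x)\le2\alpha_2(|x|)$. Given $x$ and $T<T^*(|x|)$, choose $(r,s)$ attaining the infimum to within $\frac12(1-e^{-T})\alpha_1(|x|)$. For $x=0$, choose $r=s=0$. Then $\alpha_2(r)\le3\alpha_2(|x|)$, so that Claim~\ref{cl:pad} provides an input, which we call $U_1(x,T)$. By \eqref{eq:ombound}, for all $|d|\le D$,
\begin{align*}
 V\bigl(F(x,U_1(x,T),d,T)\bigr)&\le\alpha_2(r)(1+e^{-s})-(1-e^{-T})\alpha_2(r)e^{-s}\\
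 &\le V(x)-\tfrac12(1-e^{-T})\alpha_1(|x|)\le V(x)-\frac{T\alpha_1(|x|)}{2(1+\Tb(0))}.
\end{align*}
Set $U_1=0$ for all other $(x,T)$. This law is locally bounded, and item 1 of Lemma~\ref{lem:vh} gives RSS-VSR. If $\Tb$ is constant and $T^c=\infty$, then $T^*=\Tb$, which proves the assertion on RS-VSR.

Suppose now that $U$ achieves S-ISS-VSR with $\beta$, $\gamma$ and $T^\star$. We reduce this case to the previous one, as in \cite{sw,vh18}. Put
\[
 \alpha(r)=\beta(r,0)+r,\qquad \sigma(r)=\gamma^{-1}\bigl(\tfrac14\alpha^{-1}(r)\bigr),\qquad \Tb(r)=T^\star\bigl(r,\gamma^{-1}(r/4)\bigr).
\]
If $|x_0|\le r$, $\{T_i\}\in\Phi(\Tb(r))$ and $|d_k|\le\sigma(|x_k|)$ for all $k$, induction gives $|x_k|\le\beta(r,t_k)+r/4\le\alpha(r)$. Hence $|x_k|\le r/2$ after a time that is bounded for $r$ in compact subsets of $(0,\infty)$. The periods are below $\Tb(0)$ and $\Tb(r/2)\ge\Tb(r)$, so the argument can be restarted with $r/2$. This gives uniform stability and uniform attractivity, and hence a bound of the form \eqref{eq:KL}.

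Thus $U$ renders the model $F(x,u,\sigma(|x|)d,T)$ RSS-VSR with $D=1$. The first part yields a locally bounded $U_1$ such that $\bar F(x,d,T)=F(x,U_1(x,T),d,T)$ satisfies \eqref{eq:dec} for $|d|\le\sigma(|x|)$. In particular, $|\bar F(x,0,T)|\le a_1^{-1}(a_2(|x|))$ for $T<T^*(|x|)$. The remaining hypotheses in item 2 of Lemma~\ref{lem:vh} follow from this bound, the identity $F(x,u,d,0)=x$, and the uniform continuity of $F$ on compact sets.
\end{proof}

We next ask how long the periods may be. The answer rests on two lemmas. The first says that an exponential sum cannot peak just after $p+1$ closely spaced zeros. The second says that a sum with widely spaced zeros can be concentrated at one sample. They are proved in \ref{app:A} and \ref{app:B}. In both, $\Lambda$ is a list of positive numbers and $p\in\N_0$. From now on, $C=4\cdot10^7$.

\begin{lemma}\label{lem:A}
Let $N_\Lambda(23h)\le p+1$, and let $0<s_1<\dots<s_{p+1}$ satisfy $s_j\le jh$. If $\phi\in\E(\Lambda)$ is nonzero and vanishes at every $-s_j$, then $|\phi(0)|<\sup_{t\ge0}|\phi(t)|$.
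\end{lemma}

\begin{lemma}\label{lem:B}
Let $N_\Lambda(h/C)\ge p+1$, and let $0<s_1<\dots<s_p$ satisfy $s_j\ge jh$. Then there is $\psi\in\E(\Lambda)$ that vanishes at every $-s_j$ and satisfies
\[
 \psi(0)=1,\qquad\psi(h)=0,\qquad\sum_{k\ge2}|\psi(kh)|\le\frac13 .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Consider the exact model of \eqref{eq:lin} under Assumption~\ref{as:lin}, and let $p\in\N_0$.
\begin{enumerate}
\item Let $0\le\tau<\bar T<\theta_p/23$, with $\tau>0$ if $p\ge2$. There are $K,c>0$ and a law with preview $p$ such that $|U(x,\cdot)|\le K|x|$ and the following holds. If $u_k=U(x_k+e'_k,T_k,\dots,T_{k+p-1})+e''_k$, then
\begin{equation}\label{eq:eiss}
 |x_k|\le Ke^{-ct_k}|x_0|+K\sup_{i<k}|e_i|
\end{equation}
for all $k$, all $x_0$, all errors $e_i=(e_i',e_i'')$ and all $\{T_i\}\in\Phi(\tau,\bar T)$.
\item Let $\theta_p<\infty$ and $h\ge C\theta_p$. There are $\rho>1$ and $\eta\in\R^n\setminus\{0\}$ such that, for every controller with preview $p$ and every $x_0$, some sequence of periods in $\{h,2h\}$ gives
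\[
 |x_k|\ge\rho^k|\eta^\top x_0|\qquad\text{for all }k\in\N_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A change of coordinates splits \eqref{eq:lin} into a Hurwitz block and a controllable block with eigenvalues in $[0,\infty)$, both driven by $u$. In item 1 we ignore the Hurwitz block until the last step; if nothing remains, $U=0$ suffices. In item 2 we keep only the block of positive eigenvalues. We may thus assume that $(A,b)$ is controllable, with eigenvalues $\lambda_1,\dots,\lambda_n\ge0$. Write $F(x,u,T)$ for the exact model.

Let $\HH=\E(0,\lambda_1,\dots,\lambda_n)$. By controllability, each $H\in\HH$ has a unique $\eta_H$ such that $\dot H(t)=\eta_H^\top e^{-At}b$. The map $H\mapsto\eta_H$ is a bijection from $\{H\in\HH:H(0)=0\}$ onto $\R^n$. Put $\langle H,x\rangle=\eta_H^\top x$. Then $\langle H^t,x\rangle=\langle H,e^{-At}x\rangle$, and integrating the derivative of $\eta_H^\top e^{-At}x(t)$ gives
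\begin{equation}\label{eq:dual}
 \langle H^{t_j},x_j\rangle=\langle H,x_0\rangle+\sum_{i<j}u_i\bigl(H(t_{i+1})-H(t_i)\bigr).
\end{equation}

\textbf{(Item 1)} Since $23\bar T<\theta_p$, there is $\epsilon>0$ such that $\Lambda=(\epsilon,\lambda_1+\epsilon,\dots,\lambda_n+\epsilon)$ satisfies $N_\Lambda(23\bar T)\le p+1$. By finite dimensionality, there is $\kappa>0$ with $\sup_{t\ge0}|\ddot\phi|\le\kappa^2\sup_{t\ge0}|\phi|$ on $\E(\Lambda)$. Fix $q\ge\max\{2,(4\kappa/\epsilon)^2\}$, put $a=\epsilon/2$, and define
\[
 \|H\|=\Bigl(\int_{\bar T}^\infty|e^{-\epsilon t}H(t)|^q\,dt\Bigr)^{1/q},\qquad
 V(x)=\max\bigl\{\langle H,x\rangle:H(0)=0,\ \|H\|\le1\bigr\}.
\]
The norm $V$ is dual to a smooth and strictly convex norm. It is therefore strictly convex, and continuously differentiable away from the origin.

\begin{claim}\label{cl:shift}
Let $G\in\HH$ vanish at $p+1$ points, the largest being $0$, with consecutive gaps at most $\bar T$. Then $\|G^{-T}\|\le e^{-aT}\|G\|$ for $0<T\le\bar T$.
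\end{claim}
\noindent\emph{Proof of Claim~\ref{cl:shift}:}
Let $G\ne0$ and $\phi=e^{-\epsilon t}G\in\E(\Lambda)$, scaled so that $\max_{t\ge0}|\phi|=\phi(t^*)=1$. Clearly $t^*>0$, and Lemma~\ref{lem:A} applied to $\phi^{t^*}$ excludes $t^*\le\bar T$. Since $\dot\phi(t^*)=0$, we have $|\phi(t^*+s)|^q\ge1-q\kappa^2s^2/2\ge1/2$ for $0\le s\le1/(\kappa\sqrt q)$. Hence $\|G\|^q\ge1/(2\kappa\sqrt q)$, and
\[
 \|G^{-T}\|^q=e^{-q\epsilon T}\int_{\bar T-T}^\infty|\phi|^q\,dt\le e^{-q\epsilon T}\bigl(1+2\kappa\sqrt q\,T\bigr)\|G\|^q\le e^{-qaT}\|G\|^q .
\]
This proves the claim. \mer

\begin{claim}\label{cl:plan}
If $p=0$, then for each $x$ there is $u$ such that $V(F(x,u,T))\le e^{-aT}V(x)$ for all $T\in(0,\bar T]$. If $p\ge1$, then for all $x_0$ and $T_0,\dots,T_{p-1}\in(0,\bar T]$,
\begin{equation}\label{eq:plan}
 \min_{u_0,\dots,u_{p-1}}V(x_p)\le e^{-aT_{p-1}}V(e^{At_{p-1}}x_0).
\end{equation}
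\end{claim}
\noindent\emph{Proof of Claim~\ref{cl:plan}:}
Let $p=0$. The Hahn--Banach theorem gives $u$ such that $|\langle H,x\rangle-uH(0)|\le V(x)\|H\|$ on all of $\HH$. Let $G(0)=0$, $\|G\|\le1$ and $H=G^{-T}$. By \eqref{eq:dual} and Claim~\ref{cl:shift},
\[
 \langle G,F(x,u,T)\rangle=\langle H,x\rangle-uH(0)\le e^{-aT}V(x).
\]
Let $p\ge1$. The minimum in \eqref{eq:plan} is a distance to a subspace. By duality and \eqref{eq:dual}, it equals $\langle H,x_0\rangle$ for some $H$ with $H(t_0)=\dots=H(t_p)=0$ and $\|H^{t_p}\|\le1$. Claim~\ref{cl:shift} gives $\|H^{t_{p-1}}\|\le e^{-aT_{p-1}}$. Since $H^{t_{p-1}}(0)=0$ and $\langle H,x_0\rangle=\langle H^{t_{p-1}},e^{At_{p-1}}x_0\rangle$, \eqref{eq:plan} follows. \mer

\smallskip
We now construct $U$, together with norms $W_k$ that may depend on the periods but are uniformly equivalent to $|\cdot|$, such that
\begin{equation}\label{eq:W}
 W_{k+1}(x_{k+1})\le(1-cT_k)W_k(x_k)+KT_k|e_k|,\qquad c\bar T<1 .
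\end{equation}
Iterating \eqref{eq:W} gives \eqref{eq:eiss}.

\emph{Case $p\le1$.} Let $2c=(1-e^{-a\bar T})/\bar T$. For $x\ne0$, define
\[
 \Gamma(x,u,T)=\frac{V(F(x,u,T))-V(x)}{T},\qquad\Gamma(x,u,0)=\nabla V(x)(Ax+bu).
\]
This function is continuous, convex in $u$, and positively homogeneous in $(x,u)$. By Claim~\ref{cl:plan}, for each $x\neq0$ and $T\in(0,\bar T]$ some $u_T$ gives $\Gamma\le-2cV(x)$. If $p=0$, one input works for all $T$, including $T=0$ by continuity.

If $p=1$, a suitable input exists at $T=0$ as well. This is clear when $\nabla V(x)b\ne0$, so suppose that $\nabla V(x)b=0$. Since $F(x,u_T,T)=e^{AT}x+Tu_T(b+O(T))$ is bounded, $Tu_T$ is bounded as $T\to0$. Each of its limit points $v$ satisfies $V(x+vb)\le V(x)$, which forces $v=0$ by strict convexity. Convexity then gives
\[
 -2cV(x)\ge\frac{\nabla V(x)\bigl(F(x,u_T,T)-x\bigr)}{T}=\nabla V(x)Ax+O(T)+O(T|u_T|)\longrightarrow\Gamma(x,0,0).
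\]

The strict inequality $\Gamma<-cV(x)$ is open in $(x,T)$ and convex in $u$. As in \cite{artstein}, a finite smooth partition of unity therefore yields a smooth $U$ that satisfies it for $|x|=1$ and $T\in[0,\bar T]$. For $p=0$ we use $\max_T\Gamma$ and a partition in $x$ alone. Extend $U$ by positive homogeneity. It is then globally Lipschitz in $x$, uniformly in $T$. The errors change $u_k$ by at most $K|e_k|$, and hence change $x_{k+1}$ by at most $KT_k|e_k|$. Thus \eqref{eq:W} holds with $W_k=V$.

\emph{Case $p\ge2$.} We use a receding-horizon argument, with all periods in $[\tau,\bar T]$. Let $\rho_0=e^{-a\tau/2}$. By \eqref{eq:plan}, for each unit initial state $y_0$ and each choice of periods, some inputs $v_0,\dots,v_{p-1}$ give $V(y_p)<\rho_0V(e^{At_{p-1}}y_0)$. This condition is open. By compactness and homogeneity, its nonstrict version can be met for every $y_0$ with $|v_j|\le K|y_0|$. For $\delta>0$, define the norms
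\[
 J(x_0;T_0,\dots,T_{p-2})=\min_{u_0,\dots,u_{p-2}}\Bigl[V(x_{p-1})+\delta\sum_{j=0}^{p-2}V(x_j)\Bigr],
\]
which satisfy $\delta V\le J\le K_1V$ for some $K_1$.

Take minimizing inputs $u_j$, with states $x_j$, and put $u_{p-1}=0$. Given $T_{p-1}$, choose $v_j$ for $y_0=e^{-At_{p-1}}x_{p-1}$. Let $x_j'$ be the states produced from $x_0$ by $u_j+v_j$. By linearity, $x_p'=y_p$, so that $V(x_p')\le\rho_0V(x_{p-1})$. Also $V(x_j'-x_j)\le K_2V(x_{p-1})$ for $j<p$, with $K_2$ independent of $\delta$. Fix $\delta$ with $\rho_0+\delta(1+pK_2)\le1$. Then
\[
 J(x_1';T_1,\dots,T_{p-1})\le V(x_p')+\delta\sum_{j=1}^{p-1}V(x_j')\le J(x_0;T_0,\dots,T_{p-2})-\delta V(x_0).
\]
Define $U(x_0,T_0,\dots,T_{p-1})=u_0+v_0$. We have $|x_1'|\le K|x_0|$. Since $A$ has real spectrum, $\int_0^{T}e^{As}b\,ds$ is bounded away from zero on $[\tau,\bar T]$. Hence $|U|\le K|x_0|$. With errors, $x_{k+1}$ differs by at most $K|e_k|$ from the error-free successor of $x_k+e_k'$. As $\tau\le T_k\le\bar T$, \eqref{eq:W} holds with $W_k=J(\cdot\,;T_k,\dots,T_{k+p-2})$.

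Finally, in a suitable norm, the state $x^-$ of the Hurwitz block satisfies $|x^-_{k+1}|\le(1-cT_k)|x^-_k|+KT_k|u_k|$. Adding a small multiple of that norm to $W_k$ gives \eqref{eq:W} for the whole plant.

\medskip
\textbf{(Item 2)} Now $\Lambda=(\lambda_1,\dots,\lambda_\nu)$, $\E(\Lambda)\subset\HH$, $N_\Lambda(h/C)\ge p+1$ and $\nu\ge p+2$. Consider the words $\omega=(T_0,\dots,T_{j-1})\in\{h,2h\}^j$, $j\ge p$, whose first $p$ letters equal $h$. They form a binary tree. We attach to each word a function $H_\omega\in\E(\Lambda)$ that vanishes at $t_{j-p},\dots,t_j$.

At the root, take any nonzero such function. Let $\omega'$ and $\omega''$ be obtained from $\omega$ by appending $h$ and $2h$, respectively. Let $\psi$ be given by Lemma~\ref{lem:B} for $s_i=t_j+h-t_{j+1-i}$, $1\le i\le p$, and set
\[
 H_{\omega''}=H_\omega(t_j+h)\,\psi(\cdot-t_j-h),\qquad H_{\omega'}=H_\omega-H_{\omega''}.
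\]
Both functions have the required zeros. Only finitely many $\psi$ are needed. Hence there is $\rho>1$ such that $\rho e^{-\lambda_ih}<1$ for all $i$, and $\sum_{i\ge2}\rho^i|\psi(ih)|\le1/2$ for all these $\psi$. Put
\[
 M_\omega=\sum_{i\ge1}\rho^i|H_\omega(t_j+ih)| .
\]
With $v=|H_\omega(t_j+h)|$, we have $M_{\omega''}\le v/2$ and $M_{\omega'}\le(M_\omega/\rho-v)+v/2$. Therefore
\begin{equation}\label{eq:mass}
 M_{\omega'}+M_{\omega''}\le M_\omega/\rho .
\end{equation}

Fix a controller and $x_0$. A word $\omega$ of length $k+p$ determines both $x_k$ and $u_k$. Define $S_\omega=\langle H_\omega^{t_k},x_k\rangle$. For either child $\tilde\omega$ we have $H_{\tilde\omega}(t_{k+1})=0$, so that \eqref{eq:dual} gives
\[
 S_{\tilde\omega}=\langle H_{\tilde\omega}^{t_k},x_k\rangle-u_kH_{\tilde\omega}(t_k).
\]
Adding these two identities and using $H_\omega(t_k)=0$, we obtain $S_{\omega'}+S_{\omega''}=S_\omega$, whatever the value of $u_k$. By \eqref{eq:mass}, if $S_\omega\ne0$ then some child has $H_{\tilde\omega}\neq0$ and $|S_{\tilde\omega}|/M_{\tilde\omega}\ge\rho|S_\omega|/M_\omega$. Always selecting such a child defines an infinite sequence of periods.

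The map $H\mapsto\sum_{i\ge1}\rho^i|H(ih)|$ is a norm on $\E(\Lambda)$, and $t_{k+p}-t_k\le2ph$. Hence $|S_\omega|\le KM_\omega|x_k|$ for all words. Along the selected sequence,
\[
 |x_k|\ge\rho^k\,\frac{|\langle H_{\rm root},x_0\rangle|}{KM_{\rm root}} ,
\]
and this is trivial if the numerator vanishes. Since $H_{\rm root}$ is not constant, $\eta_{H_{\rm root}}\ne0$, and item 2 follows.
\end{proof}

To compare the two theorems, consider \eqref{eq:lin} without errors. Let $T^0_p$ be the supremum of those $\bar T$ for which a locally bounded law with preview $p$ achieves a bound \eqref{eq:KL} for all $x_0$ and all sequences in $\Phi(\bar T)$. Let $T_p^+$ be the supremum of those $\bar T$ for which, for every $\tau\in(0,\bar T)$, some law with preview $p$ does so on $\Phi(\tau,\bar T)$.

\begin{corollary}\label{cor:thresholds}
Under Assumption~\ref{as:lin}, $T_p^0=T_1^0$ for all $p\ge1$. Moreover, for all $p\in\N_0$,
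\[
 \frac{\theta_p}{23}\le T_p^+\le2C\theta_p,\qquad
 \frac{\theta_{\min\{p,1\}}}{23}\le T_p^0\le2C\theta_{\min\{p,1\}} .
\]
For an arbitrary stabilizable single-input pair, $T_p^+=\infty$ if and only if Assumption~\ref{as:lin} holds and $\nu\le p+1$. Likewise, $T_p^0=\infty$ if and only if Assumption~\ref{as:lin} holds and $\nu\le\min\{p,1\}+1$.
\end{corollary}

\begin{proof}
Under Assumption~\ref{as:lin}, combine Theorems~\ref{thm:collapse} and~\ref{thm:main}. Otherwise $A$ has a nonreal eigenvalue $\lambda$ with $\re\lambda\ge0$, and the constant period $T=\pi/|\operatorname{Im}\lambda|$ is pathological \cite{khn}. Indeed, $e^{AT}$ has two independent left eigenvectors for the eigenvalue $-e^{T\re\lambda}$. Some nonzero combination of them annihilates the input vector, so the sampled plant is not stabilizable.
\end{proof}

The same limits apply locally to nonlinear plants.

\begin{corollary}\label{cor:local}
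Let $\dot x=f(x,u)$ be continuously differentiable, with $f(0,0)=0$ and with a single-input linearization that satisfies Assumption~\ref{as:lin}. In the situation of item 1 of Theorem~\ref{thm:main}, the same law, without errors, makes the exact model locally exponentially stable, uniformly over $\Phi(\tau,\bar T)$. In the situation of item 2, there is no controller with preview $p$ and no $K$ such that $|x_k|+|u_k|\le K|x_0|$ for all $k$, all small $x_0$ and all sequences in $\{h,2h\}$.
\end{corollary}

\begin{proof}
By Gronwall's inequality, the exact models of the plant and of its linearization differ by $T\,o(|x|+|u|)$, uniformly for bounded $T$. Near the origin, this term is absorbed in \eqref{eq:W}. For the second assertion, suppose that the bound holds, and fix $k$ with $\rho^k|\eta|>K$. Take $x_0$ to be a small positive multiple of $\eta$, and apply the same inputs to the linearization. This defines a controller with preview $p$. The two states at step $k$ differ by $o(|x_0|)$, uniformly over the sequences, which contradicts item 2.
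\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{A plant that needs the current period}

For linear plants, ignorance of $T_k$ can be offset by faster sampling. We show that this fails for nonlinear plants, so that Theorem~\ref{thm:collapse} does not extend to $p=0$. Let $x=(z,w)\in\R^2\times\R$ and $z^\perp=(-z_2,z_1)$. Consider the locally Lipschitz plant
\begin{equation}\label{eq:ex}
 \dot z=z^\perp+\frac{Q(z,w)-|z|^2}{1+|z|^2}\,z,\qquad\dot w=u,
\end{equation}
where
\[
 Q(z,w)=\bigl[z_1-|z_2|-|w|\bigr]_++\min\bigl\{|w|,\,[-z_1-|z_2|]_+\bigr\}.
\]
The vector $z$ rotates at unit angular speed. With $r=|z|$, we have $0\le Q\le r$ and $-r\le\dot r\le r/4$. To avoid the destabilizing term $Q$, the variable $w$ must be large in one quarter of each turn and exactly zero in the opposite quarter.

\begin{proposition}\label{prop:strict}
The exact model of \eqref{eq:ex} is rendered RS-VSR by a locally bounded law with preview $1$. No law with preview $0$ renders it RSS-VSR.
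\end{proposition}

\begin{proof}
Define the target $w^*(z)=4|z|$ if $z_1\ge0$, and $w^*(z)=0$ otherwise. Put $\Delta=w^*(z)-w$. Let $U(x,T)$ be $\Delta/T$, saturated at $\pm\bigl(4|z|+20(1+\Delta^2)\bigr)$, and let $\{T_i\}\in\Phi(0.1)$. During each step, $w$ moves towards $w^*(z_k)$ without passing it, and reaches it if the input is not saturated.

Suppose that step $k$ is saturated, and that $z_k$ and $z_{k+1}$ lie on the same side of the axis $z_1=0$ or both vanish. Since $|r_{k+1}-r_k|\le T_kr_k$, we have $|\Delta_{k+1}|\le|\Delta_k|-20T_k(1+\Delta_k^2)$. Thus $\arctan|\Delta|$ drops by at least $20T_k$, and a run of such steps lasts less than $\pi/40$. Consequently, an unsaturated step is completed within a time $0.3<\pi/4$ after each crossing of the axis.

From then until the next crossing, $w$ stays in the convex hull of the targets computed during this half-turn. Hence $w=0$ on the left, and $w\ge4e^{-\pi/4}r\ge r$ on the right. Since $Q=0$ whenever $|z_1|\le|z_2|$, it follows that $Q=0$ and $\dot r=-r^3/(1+r^2)$ for $t\ge\pi$. Moreover, $r\le e^{\pi/4}r_0$ and $|w|\le\max\{|w_0|,4e^{\pi/4}r_0\}$ at all times. For $t\ge2\pi$, $w(t)$ lies in the convex hull of the targets computed during $[t-2\pi,t]$, so that $|w(t)|\le4e^{2\pi}r(t)$. If $z=0$, then $w=0$ for $t\ge0.2$. These estimates give RS-VSR.

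Now suppose that a law $U(x)$ achieves RSS-VSR. Choose $h=\pi/l\le1/20$, with $l\in\N$ and $2h<\Tb(1)$. Consider a sampling instant, relabelled $t=0$, at which $z=(r_0,0)$ with $0<r_0\le1$. On $[0,2\pi]$ we have $e^{-2\pi}r_0\le r\le e^{\pi/2}r_0$. We select periods in $\{h,2h\}$ so that
\begin{equation}\label{eq:pen}
 \int_0^{2\pi}Q\,dt\ge c\,r_0,\qquad\text{with $c>0$ depending only on $h$.}
\end{equation}
If $|w(0)|<r_0/2$, take a step $h$. If also $|w(h)|<r_0/2$, then $Q\ge r_0/4$ on $[0,h]$, and \eqref{eq:pen} holds.

Otherwise we have a sample at $0$ or $h$ with $|w|\ge r_0/2$. The input $u_k$ does not depend on $T_k$, and $w_k=2(w_k+hu_k)-(w_k+2hu_k)$. One of the two periods therefore gives $|w_{k+1}|\ge|w_k|/3$. Keep choosing it until the first sample at or after $\pi$, where $|w|\ge3^{-l}r_0/2$, and then take a step $h$. Since $w$ is affine during this step, $|w|\ge3^{-l-1}r_0/2$ on at least half of it. Also $-z_1-|z_2|\ge r/2$ there, and \eqref{eq:pen} follows.

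In both cases, complete the turn with steps $h$. Then $\log(r(2\pi)/r_0)\ge c\,r_0-Kr_0^2$, which is positive for all small $r_0$. Start from $z=(1,0)$, $w=0$, and repeat this selection at every turn, using steps $h$ in any turn that starts with $r>1$. The positive sequence $r(2\pi j)$ increases whenever it is small enough. It cannot tend to zero, which contradicts \eqref{eq:KL}.
\end{proof}

\subsection{A chain of identical unstable stages}

Consider $\dot\xi_i=\lambda\xi_i+\xi_{i+1}$, $1\le i\le n$, with $\xi_{n+1}=u$ and $\lambda>0$. For $n>p+1$,
\[
 \theta_p=\frac1\lambda\log\frac{n}{n-p-1}.
\]
For $n=2$, Corollary~\ref{cor:thresholds} gives $T_0^0<\infty=T_1^0$. For $n=3$, it gives $T_1^0=T_2^0=\dots<\infty$, whereas $T_2^+=\infty$. Thus a second known period is useless to locally bounded laws on $\Phi(\bar T)$, but removes every restriction on $\bar T$ once the periods have any positive lower bound.

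The proofs of Lemmas~\ref{lem:A} and~\ref{lem:B} use their hypotheses on $N_\Lambda$ only through \eqref{eq:hypA} and \eqref{eq:hypB} below. For this plant, with $v=(p+1)/(n-p-1)$, those conditions give the sharper estimate
\[
 \log(1+v/23)\le\lambda T_p^+\le2\log(1+Cv).
\]
The ratio of the two bounds tends to $2$ as $v\to\infty$.

\section{Conclusions}
\label{sec:concl}

When the periods may be arbitrarily short, locally bounded feedback from exact state measurements gains nothing from finitely many periods beyond the current one. The current period, however, can decide whether robust semiglobal stabilization is possible at all. For stabilizable single-input linear plants with real spectrum in the closed right half-plane, equation \eqref{eq:theta} gives the largest tolerable period within absolute constant factors. This holds for $p\le1$, and for every $p$ if the periods have a positive lower bound. We have not determined the best constants, nor treated multi-input plants or oscillatory unstable modes quantitatively. Theorem~\ref{thm:collapse} makes no claim about measurement errors, or about laws that become unbounded as the periods tend to zero.

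\appendix

\section{Two facts on exponential sums}
\label{app:tools}

Fix $h>0$ and a list $\Lambda$ of $\nu$ positive numbers, and write $\E=\E(\Lambda)$. The first fact allows zeros to be moved to the left.

\begin{aplemma}\label{lem:move}
Let $0<s_1<\dots<s_j$ and $s_1'<\dots<s_j'$, with $s_i\le s_i'$. If $\phi\in\E$ vanishes at every $-s_i$ and $\phi(0)=1$, then some $\tilde\phi\in\E$ vanishes at every $-s_i'$ and satisfies $\tilde\phi(0)=1$ and $|\tilde\phi(kh)|\le|\phi(kh)|$ for all $k\in\N$.
\end{aplemma}

\begin{proof}
By moving the leftmost zero first, it suffices to move one zero $a<0$ to a point $a'<a$ distinct from the other prescribed zeros.

Suppose first that $\psi\in\E$ has $\nu-1$ distinct zeros, which include $a$ but neither $0$ nor $a'$. Let $\tilde\psi\in\E$ have the same zeros, with $a$ replaced by $a'$, and $\tilde\psi(0)=\psi(0)$. All these zeros are simple. Hence $\tilde\psi/\psi$ extends analytically to $\R\setminus\{a\}$, has a pole at $a$, and vanishes only at $a'$. It is injective: if it took a value $v$ twice, the nonzero function $\tilde\psi-v\psi$ would have $\nu$ zeros, counted with multiplicity. Its modulus therefore decreases on $(a,\infty)$, so that $|\tilde\psi|\le|\psi|$ on $[0,\infty)$.

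In general, fix an integer $l\ge\nu$. In the $(\nu-j)$-dimensional space of functions vanishing at every $-s_i$, consider those $\psi$ for which $\psi(kh)$ is a nonnegative multiple of $\phi(kh)$ for $0\le k\le l$. They form a pointed polyhedral cone. Thus $\phi=\sum_i\psi_i$, where each $\psi_i$ spans an extreme ray and hence vanishes at $\nu-j-1$ of the points $kh$. Discard the terms with $\psi_i(0)=0$, and apply the previous paragraph to the others. Since $\sum_i|\psi_i(kh)|=|\phi(kh)|$, the sum of the $\tilde\psi_i$ has the required properties for $k\le l$. These sums are bounded in $\E$, and any limit point as $l\to\infty$ is a suitable $\tilde\phi$.
\end{proof}

The second fact describes the generating functions $\sum_{k\ge0}\phi(kh)w^k$. We use the variable $\zeta=1/(1-w)$, which maps $|w|<1$ onto $\re\zeta>1/2$, and sends $w=0$ and $w=\infty$ to $\zeta=1$ and $\zeta=0$. Write $\hat\phi(\zeta)$ for the generating function, and put
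\[
 y_i=e^{\lambda_ih}-1,\qquad\Pi(\zeta)=\prod_{i=1}^\nu(1+y_i\zeta).
\]
For $\phi=e^{-\lambda_it}$, we have $\hat\phi=(1+y_i)\zeta/(1+y_i\zeta)$, whose expansion at $w=\infty$ is $-\sum_{k\ge1}\phi(-kh)w^{-k}$. Differentiating in $\lambda_i$ and counting dimensions gives:
\begin{enumerate}
\item[(G)] The map $\phi\mapsto\hat\phi$ is a bijection from $\E$ onto the functions $P/\Pi$, with $P$ a real polynomial, $\deg P\le\nu$ and $P(0)=0$. Moreover, $\phi(-h)=\dots=\phi(-jh)=0$ if and only if $\hat\phi$ vanishes to order at least $j+1$ at $\zeta=0$.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:A}}
\label{app:A}

Since $\phi$ has $p+1$ zeros, $\nu\ge p+2$. Suppose that the conclusion fails. By scaling and Lemma~\ref{lem:move}, we may assume that $s_j=jh$, $\phi(0)=1$ and $|\phi(kh)|\le1$ for all $k\in\N$. Define
\[
 \mu(R)=\frac{R\,\Pi'(R)}{\Pi(R)}=\sum_i\frac{Ry_i}{1+Ry_i},\qquad R>0 .
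\]
This function is increasing and concave, and tends to $\nu$. Bernoulli's inequality gives
\begin{equation}\label{eq:hypA}
 \mu(23)\le p+1,
\end{equation}
because $\mu(23)\le N_\Lambda(23h)$. Fix the number $R>23$ for which $\mu(R)=p+3/2$, and put $\Delta=p+1-\mu(1)$.

For $t>0$, the numbers $\mu(t)$ and $t\mu'(t)$ are the mean and the variance of a sum of independent Bernoulli variables with parameters $ty_i/(1+ty_i)$. This sum is integer valued. Hence
\begin{equation}\label{eq:var}
 t\mu'(t)\ge v(1-v)\qquad\text{whenever }v=\mu(t)-(p+1)\in[0,1].
\end{equation}
We use \eqref{eq:var} twice. First, by concavity,
\begin{equation}\label{eq:low}
 \Delta\ge\mu(23)-\mu(1)\ge22\mu'(R)\ge\frac{22}{4R}.
\end{equation}
Second, discarding the negative part of the integrand and changing variables,
\begin{equation}\label{eq:log2}
 \log\frac{\Pi(R)}{R^{p+1}\Pi(1)}=\int_1^R\bigl(\mu(t)-p-1\bigr)\frac{dt}t\le\int_0^{1/2}\frac{dv}{1-v}=\log2 .
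\end{equation}

Now define
\[
 G(\zeta)=\frac R2\,\frac{\hat\phi(\zeta)}{\zeta^2}\Bigl(\frac{R+1-\zeta}{\zeta}\Bigr)^p\frac{\Pi(\zeta)}{\Pi(R+1-\zeta)} .
\]
By (G), this rational function has no poles in $\re\zeta\le(R+1)/2$ and vanishes at infinity. On the boundary line, $R+1-\zeta=\bar\zeta$, so the last two factors have modulus one. There we also have $1-|w|^2=R/|\zeta|^2$, whence $|\hat\phi|\le1/(1-|w|)\le2|\zeta|^2/R$. By the maximum principle, $|G|\le1$ in the half-plane.

By \eqref{eq:log2}, $G(1)=R^{p+1}\Pi(1)/(2\Pi(R))\ge1/4$. The point $1$ is at distance $(R-1)/2$ from the boundary, so the Schwarz--Pick inequality gives
\[
 \frac{|G'(1)|}{G(1)}\le\frac{1-G(1)^2}{(R-1)G(1)}\le\frac{15}{4(R-1)} .
\]
On the other hand, $\hat\phi'(1)=\phi(h)\le1$, and logarithmic differentiation gives
\[
 \frac{G'(1)}{G(1)}=\phi(h)-2-p-\frac pR+\mu(1)+\frac{\mu(R)}R\le-\Delta+\frac3{2R}.
\]
Combining these two estimates with \eqref{eq:low}, we obtain $22\le6+15R/(R-1)$. This is false for $R>23$. \qed

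\section{Proof of Lemma~\ref{lem:B}}
\label{app:B}

By Lemma~\ref{lem:move}, we may assume that $s_j=jh$. Since $(1+y)^{1/C}\le1+y/C$, the hypothesis implies
\begin{equation}\label{eq:hypB}
 \sum_i\frac{y_i}{C+y_i}\ge p+1 .
\end{equation}
For a set $I$ of indices, put $Y_I=\sum_{i\in I}y_i$ and $\Pi_I=\prod_{i\in I}(1+y_i\zeta)$. Let $\RR_I$ consist of the functions $P/\Pi_I$ with $P$ real and $\deg P\le|I|$. This space contains the constants, and $\RR_I\RR_{I'}\subset\RR_{I\cup I'}$ for disjoint $I$ and $I'$. Let $\|\cdot\|_1$ denote the sum of the moduli of the Taylor coefficients in $w$ at $w=0$. This norm is submultiplicative. Function values below refer to the variable $\zeta$.

\begin{claim}\label{cl:block}
For each nonempty $I$, there is $g_I\in\RR_I$ such that
\[
 g_I(0)=1,\qquad\|g_I\|_1\le\min\{11,\,42/Y_I\},\qquad1-g_I(1)\ge\min\{1,Y_I\}/72 .
\]
\end{claim}
\noindent\emph{Proof of Claim~\ref{cl:block}:}
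Write $Y=Y_I$. Let $Z$ be a sum of independent exponential random variables with means $y_i$, $i\in I$. Then $\Ex e^{-\zeta Z}=1/\Pi_I(\zeta)$, $\Ex Z=Y$, and $Y^k\le\Ex Z^k\le k!\,Y^k$. Define
\[
 g_I(\zeta)=\frac{2\bigl(1/\Pi_I(\zeta)-1+Y\zeta\bigr)}{\zeta^2\,\Ex Z^2}
 =\frac2{\Ex Z^2}\,\Ex\Bigl[Z^2\int_0^1(1-t)e^{-t\zeta Z}dt\Bigr].
\]
The first expression shows that $g_I\in\RR_I$. The second shows that $g_I(\zeta)=\Ex e^{-\zeta X}$ for a random variable $X\ge0$ with
\[
 \Ex X=\frac{\Ex Z^3}{3\,\Ex Z^2}\in[Y/3,2Y],\qquad \Ex X^2=\frac{\Ex Z^4}{6\,\Ex Z^2}\le4Y^2 .
\]
For $t=\min\{1,Y\}/(12Y)$, we get $1-g_I(1)\ge1-g_I(t)\ge tY/3-2t^2Y^2\ge\min\{1,Y\}/72$.

On $\re\zeta\ge0$ we have $|(1/\Pi_I)'|\le Y$ and $|1/\Pi_I-1|\le Y|\zeta|$. The two expressions for $g_I$ therefore give
\[
 |g_I|\le\min\Bigl\{1,\frac4{Y|\zeta|}\Bigr\},\qquad|g_I'|\le\min\Bigl\{2Y,\frac{12}{Y|\zeta|^2}\Bigr\}.
\]
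Hardy's inequality \cite{duren} states that, if $\sum_ka_kw^k$ is analytic on the closed unit disc, then $\sum_{k\ge1}|a_k|$ is at most half the length of the image of the unit circle. Hence
\[
 \|g_I\|_1\le|g_I(1)|+\frac12\int_{-\infty}^\infty\bigl|g_I'(\tfrac12+it)\bigr|\,dt\le\min\Bigl\{1+4\sqrt6,\ \frac{4+12\pi}Y\Bigr\},
\]
which proves the claim. \mer

\begin{claim}\label{cl:glue}
Let $I_0,I_1,\dots,I_{p+d}$ be disjoint and nonempty, with $d\ge1$, and put $S=42\sum_{j\ge1}1/Y_{I_j}$. The conclusion of Lemma~\ref{lem:B} holds if
\begin{equation}\label{eq:small}
 \frac{e^SS^d}{d!}\cdot\frac{864}{\min\{1,Y_{I_0}\}}\le\frac1{10}.
\end{equation}
\end{claim}
\noindent\emph{Proof of Claim~\ref{cl:glue}:}
Write $g_j=g_{I_j}$, and define
\[
 \Psi=\sum_{\substack{\mathcal J\subset\{1,\dots,p+d\}\\|\mathcal J|\ge p+1}}\ \prod_{j\in\mathcal J}(1-g_j)\prod_{j\in\{1,\dots,p+d\}\setminus\mathcal J}g_j,\qquad
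 \chi=\frac{1-g_0}{1-g_0(1)} .
\]
The function $\Psi$ vanishes to order at least $p+1$ at $\zeta=0$. Formally, $1-\Psi$ is the probability of at least $d$ failures in $p+d$ independent trials with failure probabilities $g_j$. Sorting the outcomes by their first $d$ failures gives the polynomial identity
\[
 1-\Psi=\sum_{1\le j_1<\dots<j_d\le p+d}g_{j_1}\cdots g_{j_d}\prod_{\substack{1\le j<j_d\\ j\ne j_1,\dots,j_d}}(1-g_j).
\]
Hence $\epsilon:=\|1-\Psi\|_1\le e^SS^d/d!$. Also $\chi(0)=0$, $\chi(1)=1$, and $1\le\|\chi\|_1\le864/\min\{1,Y_{I_0}\}$. Thus $\epsilon\|\chi\|_1\le1/10$.

Write $\Psi=\Psi_0+\Psi_1w+\cdots$, and set
\[
 \hat\psi=\frac{\Psi}{\Psi_0}\Bigl(1-\frac{\Psi_1}{\Psi_0}\,w\chi\Bigr).
\]
Since $w=1-1/\zeta$ and $\chi(0)=0$, we have $w\chi\in\RR_{I_0}$. By (G), $\hat\psi$ is the generating function of some $\psi\in\E$ that vanishes at $-h,\dots,-ph$. Its first two Taylor coefficients are $1$ and $0$. Each of its two factors is within $\epsilon\|\chi\|_1/(1-\epsilon)\le1/9$ of the constant $1$. Therefore $\|\hat\psi-1\|_1\le(10/9)^2-1<1/3$. \mer

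\smallskip
It remains to choose the sets. Let $L=10^7$, so that $C=4L$. Make each index with $y_i\ge L$ a group of its own. Collect the other indices into groups with $L\le Y_I<2L$, leaving a possibly empty remainder whose sum is $Y_*<L$. Every group satisfies
\[
 \sum_{i\in I}\frac{y_i}{C+y_i}\le1-\frac L{2Y_I}.
\]
For a singleton this follows from $C/(C+y)\ge L/(2y)$ for $y\ge L$. For any other group, the left side is at most $1/2$ and the right side is at least $1/2$. Let the number of groups be $p+1+d'$, and let $\Sigma$ be the sum of $1/Y_I$ over the groups. Then \eqref{eq:hypB} gives
\begin{equation}\label{eq:count}
 \frac L2\,\Sigma\le d'+\frac{Y_*}{4L}.
\end{equation}
Since $d'$ is an integer and $Y_*<L$, we have $d'\ge0$.

If $d'\ge1$, use one group as $I_0$ and the others as $I_1,\dots,I_{p+d}$, with $d=d'$. By \eqref{eq:count}, $S\le105d/L$. Since $d!\ge(d/e)^d$,
\[
 \frac{e^SS^d}{d!}\le\Bigl(\frac{105\,e^{1+105/L}}L\Bigr)^d\le3\cdot10^{-5},
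\]
and \eqref{eq:small} holds because $Y_{I_0}\ge1$.

If $d'=0$, then $Y_*>0$ by \eqref{eq:count}. Use the remainder as $I_0$ and the groups as $I_1,\dots,I_{p+1}$, with $d=1$. Now $S\le21Y_*/L^2\le21\min\{1,Y_*\}/L$. The left side of \eqref{eq:small} is then at most $2\cdot21\cdot864/L<1/10$. In both cases Claim~\ref{cl:glue} applies. \qed

\end{document}
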